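# Bayesian Optimization over the Whole Box: Dimension-Free Regret via Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The REMBO algorithm optimizes a function of $D$ variables and effective dimension $d_e$ by searching a random $d$-dimensional subspace and projecting each query onto a box. Its known regret bound, $O(t^{-1/d})$, requires $d=d_e$, omits the projection, and compares only with the best feasible point of the subspace. We remove all three restrictions. We first prove that the projected embedding contains an exact constrained optimizer with a probability bounded below independently of $D$ and of the orientation of the effective subspace. The bound depends on the Euclidean norm of the optimizer, and this dependence is necessary. With a slight smoothing of the projection and a fixed stationary kernel, expected improvement then attains regret $C\exp(-ct^{1/d}/\log^2t)$ over the whole box, for every $d\ge d_e$, with constants independent of $D$. For $d=d_e$, this is optimal up to logarithmic factors in the exponent. We also obtain superpolynomial rates for the exact projection and the original squared exponential kernels, by letting the prior variance grow linearly in $t$.

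## 1. Introduction

Consider the box $\mathcal X=[-1,1]^D$ and a continuous function $f$ that can be evaluated, at high cost, only at points of $\mathcal X$. The task is to find
$$x^\star\in\arg\max_{x\in\mathcal X}f(x).$$
We study the case in which $D$ is very large and $f$ varies only along an unknown subspace of small dimension $d_e$.

Wang, Hutter, Zoghi, Matheson, and de Freitas (2016) proposed REMBO for this problem. It draws a Gaussian matrix $A\in\mathbb R^{D\times d}$ and applies Bayesian optimization to $y\mapsto f(p(Ay))$, where $p$ is the projection onto $\mathcal X$. For an axis-aligned effective subspace, their Theorem 3 bounds the norm of an optimal $y$. Their main regret result, Theorem 11, gives simple regret $O(t^{-1/d})$ when $d=d_e$ and both the search and the comparison are confined to $\operatorname{Im}A\cap\mathcal X$. They leave open the case $d>d_e$ and the treatment of the projection.

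The confinement matters in high dimensions. As $D\to\infty$, the polytope $\{y:Ay\in\mathcal X\}$ shrinks to the origin in probability, while the law of the component of $A$ in the effective subspace stays the same. If the underlying function of $d_e$ variables is held fixed, the best value on $\operatorname{Im}A\cap\mathcal X$ therefore tends to $f(0)$.

Later work has refined the geometry. Sanyang and Kabán (2016), Cartis and Otemissov (2022), and Cartis, Massart, and Otemissov (2023b) obtained success probabilities free of $D$ for unconstrained problems. Under box constraints, Cartis, Massart, and Otemissov (2023a) proved that an unprojected embedding succeeds with positive probability, given a nondegeneracy condition. Their bound for axis-aligned subspaces decays algebraically with $D$. Hashing embeddings avoid the projection, and their probability of containing an exact optimizer is known in the axis-aligned case (Nayebi, Munteanu, & Poloczek, 2019; Letham, Calandra, Rai, & Bakshy, 2020; Papenmeier, Nardi, & Poloczek, 2022). Binois, Ginsbourger, and Roustant (2020) described the set reached by the projection, and Letham et al. documented how it distorts the objective. Alternatively, one can learn the subspace first, at a cost that grows with $D$ (Djolonga, Krause, & Cevher, 2013).

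Rates for expected improvement have also advanced. Vazquez and Petit (2026) sharpened the bounds of Bull (2011) to minimax rates for objectives in the reproducing kernel Hilbert space (RKHS) of the prior. Their result does not apply directly here, because flat directions and the projection each take the embedded objective out of the squared exponential RKHS.

In this paper, we show that the projected embedding reaches the constrained optimum with a probability bounded below independently of $D$, for any effective subspace (Theorem 3). We determine, up to a logarithm, the embedding dimension that makes this probability high (Theorems 4 and 5). Our main result is a superpolynomial regret bound over all of $\mathcal X$ in which no constant depends on $D$ (Theorem 8). It uses a smoothed projection and a different kernel. For the exact projection and the original kernels, Theorem 10 treats both open cases after a rescaling of the prior variance.

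## 2. Bayesian Optimization

Let $g$ be continuous on a compact set $\mathcal Y\subset\mathbb R^d$, and let $k$ be a continuous kernel with $k(y,y)=1$. After exact observations $g_{1:t}$ at $y_1,\dots,y_t$, a centered Gaussian process with covariance $k$ has posterior mean and variance
$$\mu_t(y)=k_t(y)^\top K_t^{+}g_{1:t},\qquad \sigma_t^2(y)=1-k_t(y)^\top K_t^{+}k_t(y).$$
Here $k_t(y)=(k(y,y_i))_{i\le t}$, and $K_t^+$ is the pseudo-inverse of the kernel matrix.

Let $K$ and $\mathbf g$ be the kernel matrix and the values of $g$ at the $t+1$ points $y_1,\dots,y_t,y$. With $w=(-K_t^+k_t(y),1)$, we have
$$g(y)-\mu_t(y)=w^\top\mathbf g,\qquad \sigma_t^2(y)=w^\top Kw.\tag{1}$$
In particular, $|g-\mu_t|\le\|g\|_{\mathcal H}\,\sigma_t$ if $g$ belongs to the RKHS $\mathcal H$ of $k$.

Expected improvement (EI) with nondecreasing scales $s_t>0$ starts at any $y_1\in\mathcal Y$ and selects
$$y_{t+1}\in\arg\max_{y\in\mathcal Y}u_t(y),\qquad u_t(y)=\mathbb E\Big(\mu_t(y)+s_t\sigma_t(y)Z-\max_{i\le t}g(y_i)\Big)_+,$$
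where $Z\sim\mathcal N(0,1)$. This is the usual rule for the prior covariance $s_t^2k$, so $s_t=1$ corresponds to a fixed prior. The *simple regret* $r_t$ with respect to a set is the maximum of the objective on that set minus the best of the first $t$ observed values.

## 3. Random Embedding for Bayesian Optimization on a Box

We write $\|\cdot\|$ for Euclidean and operator norms. The projection $p$ acts on each coordinate by $p(s)=\max\{-1,\min\{s,1\}\}$. The matrix $A\in\mathbb R^{D\times d}$ has independent $\mathcal N(0,1)$ entries and rows $a_i^\top$.

**Definition 1.** The function $f$ has *effective dimension at most* $d_e$ if $f(x)=h(\Phi^\top x)$, where $\Phi\in\mathbb R^{D\times d_e}$ has orthonormal columns. Their span $\mathcal T$ is the *effective subspace*. For $\rho\ge1$, we say that $f$ has *optimizer radius at most* $\rho$ if some maximizer of $f$ over $\mathcal X$ has Euclidean norm at most $\rho$.

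For an axis-aligned $\mathcal T$, one can always take $\rho=\sqrt{d_e}$. In general, we allow the maximizer to lie outside $\mathcal T$ and on the boundary of $\mathcal X$.

**Definition 2.** Let $W=\sum_{j\ge1}c_jW_j$, where the $W_j$ are independent and uniform on the unit ball of $\mathbb R^d$, and the weights $c_j\propto 1/(j\log^{3/2}(j+1))$ sum to one. For $0\le\delta\le1$, the *$\delta$-smoothed embedding* is
$$x_\delta(y)=\mathbb E_W\,p\big(A(y+\delta W)\big)\in\mathcal X .$$

Thus $x_0(y)=p(Ay)$ is the original embedding. Smoothing changes coordinate $i$ only when $a_i^\top y$ is within $\delta\|a_i\|$ of $\pm1$, and it requires no additional evaluations of $f$.

> **Algorithm 1: REMBO with smoothing $\delta$**
> 1. Draw $A$, and set $\mathcal Y=[-\sqrt d,\sqrt d]^d$.
> 2. Run EI with kernel $k$ and scales $s_t$ on $g(y)=f(x_\delta(y))$, $y\in\mathcal Y$.

Our first theorem shows that the search space of this algorithm contains an exact optimizer with a probability that does not vanish as $D$ grows.

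**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal T\subset\mathbb R^D$ be any subspace of dimension $d_e\le d$, let $\rho\ge1$, and let $x^\star\in\mathcal X$ satisfy $\|x^\star\|\le\rho$. Define*
$$\delta_0=C_0^{-1}(d+\rho^2)^{-3},\qquad \pi_0=\exp\big(-C_0(d+\rho^2)^4\big).$$
*For each $\delta\in[0,\delta_0]$, with probability at least $\pi_0$ there is a $y$ with $\|y\|\le1$ and $x_\delta(y)-x^\star\in\mathcal T^\perp$.*

*Proof.* See Appendix A. ∎

For such a $y$, we have $f(x_\delta(y))=f(x^\star)$. When $\delta=0$, we may discard columns of $A$ and replace $d$ by $d_e$ in $\pi_0$.

### 3.1 Increasing the Success Rate

Wang et al. (2016) suggest two ways to make success more likely: interleaving independent runs, and enlarging $d$. By Theorem 3, all of $M$ independent embeddings fail with probability at most $e^{-\pi_0M}$. The number of runs needed therefore does not depend on $D$. Enlarging $d$ is far more economical.

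**Theorem 4.** *Let $\mathcal T$, $\rho$ and $x^\star$ be as in Theorem 3, and let $\epsilon\in(0,1)$. There is an absolute constant $C_1$ such that, if*
$$d\ge C_1\big(d_e+\rho^2\log(2d_e\rho/\epsilon)\big),\tag{2}$$
*then with probability at least $1-\epsilon$ there is a $y$ with $\|y\|\le3\rho/\sqrt d\le 1$ and $p(Ay)-x^\star\in\mathcal T^\perp$.*

*Proof.* See Appendix B. ∎

The optimizer radius cannot be removed from these results. The following converse holds for each individual objective.

**Theorem 5.** *Let $\rho_*$ be the distance from the origin to the convex hull of the maximizers of $f$ over $\mathcal X$. For an absolute constant $C_2$, the probability that $p(A\mathbb R^d)$ contains a maximizer is at most*
$$\exp\big(-\tfrac12(\rho_*-C_2\sqrt d)_+^2\big).$$

*Proof.* See Appendix C. ∎

If all maximizers have the same projection onto $\mathcal T$, then $\rho_*$ is the smallest norm of a maximizer. Success with probability $1/2$ then requires $d\ge c\rho_*^2$. Moreover, if $d<d_e$, the set $\Phi^\top p(A\mathbb R^d)$ has Lebesgue measure zero, so almost every target is missed almost surely. Condition (2) is therefore sharp up to its logarithm.

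### 3.2 Choice of Kernel

**Definition 6.** For a positive definite $\Delta$, let $k_\Delta(z,z')=\exp(-\frac12(z-z')^\top\Delta^{-1}(z-z'))$, and write $k_\ell$ when $\Delta=\ell^2I$. With $\omega(s)=s/\log^2(e^2+s)$, let
$$k_\omega(y,y')=\int e^{i\xi^\top(y-y')}\,\nu(d\xi),$$
where $\nu$ is the probability measure on $\mathbb R^d$ with density proportional to $e^{-2\omega(\|\xi\|)}$.

Wang et al. (2016) use the *low-dimensional kernel* $k_\ell(y,y')$ and the *high-dimensional kernel* $k_\ell(p(Ay),p(Ay'))$. The kernel $k_\omega$ is stationary, isotropic and infinitely differentiable. Its RKHS is large enough to contain the smoothed objective.

Our smoothness assumption is that of their Theorem 11:

> **(S)** $f(x)=h(\Phi^\top x)$, where $h$ has norm at most $B$ in the RKHS of $k_\Delta$ on $\mathbb R^{d_e}$, and $\Delta\succeq\ell_0^2I$.

A nonzero function with a flat direction does not belong to the RKHS of $k_\ell$. On any $m$ points, however, it behaves like a function of norm $O(\sqrt m)$, no matter how many flat directions it has.

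**Lemma 7.** *Let $h$ be as in (S), let $Q\in\mathbb R^{d_e\times n}$ have rank $d_e$, and suppose that $\ell\|Q\|\le\ell_0$. Put $B'=B\big(\det\Delta/(\ell^{2d_e}\det QQ^\top)\big)^{1/4}$. For all $z_1,\dots,z_m\in\mathbb R^n$ and $w\in\mathbb R^m$,*
$$\Big(\sum_iw_ih(Qz_i)\Big)^2\le mB'^2\sum_{i,j}w_iw_jk_\ell(z_i,z_j).$$

*Proof.* Split each $z_i$ into its components in the row space and the null space of $Q$. The kernel matrix of $k_\ell$ factors accordingly as an entrywise product $K^{\parallel}\circ K^\perp$.

On the row space, $Q$ acts as an invertible matrix $Q_0$. There $h\circ Q_0$ has norm at most $B$ for the kernel $k_{\Delta'}$, where $\Delta'=Q_0^{-1}\Delta Q_0^{-\top}\succeq\ell^2I$. The spectral density of $k_{\Delta'}$ is at most $(\det\Delta')^{1/2}\ell^{-d_e}$ times that of $k_\ell$. Hence the left-hand side is at most $B'^2\,w^\top K^\parallel w$.

The entrywise square root of $K^\perp$ is again a squared exponential kernel matrix. So $K^\perp_{ij}=(v_i^\top v_j)^2$ for unit vectors $v_i\in\mathbb R^m$. For every $b\in\mathbb R^m$,
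$$b^\top K^\perp b=\Big\|\sum_ib_iv_iv_i^\top\Big\|_F^2\ge\frac1m\Big(\operatorname{tr}\sum_ib_iv_iv_i^\top\Big)^2=\frac1m\Big(\sum_ib_i\Big)^2 .$$
Thus $K^\perp\succeq\mathbf 1\mathbf 1^\top/m$, and Schur's product theorem gives $K^\parallel\circ K^\perp\succeq K^\parallel/m$. ∎

The inequality for $K^\perp$ is an instance of Vybíral's (2020) variant of Schur's theorem. Asao and Gomi (2025) prove a related bound on the magnitude of a metric space.

## 4. Regret Bounds

We can now state the main result.

**Theorem 8.** *Let $f$ satisfy (S) and have optimizer radius at most $\rho$. Let $d\ge d_e$, $\epsilon\in(0,1)$ and $\delta\in(0,\delta_0]$. Interleave $M=\lceil\pi_0^{-1}\log(2/\epsilon)\rceil$ independent runs of Algorithm 1 with the kernel $k_\omega$ and $s_t=1$. With probability at least $1-\epsilon$, the simple regret **with respect to $\mathcal X$** after $t$ evaluations in total satisfies*
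$$r_t\le C\exp\big(-c\,t^{1/d}/\log^2t\big)\qquad\text{for all }t\ge2 .$$
*The constants $C,c>0$ depend only on $d,\rho,\epsilon,\delta,B$ and $\ell_0$. In particular, they depend on neither $D$ nor $\mathcal T$.*

The proof is in Appendix D. Each coordinate of $\Phi^\top p(Ay)$ is a sum of independent centered terms with total variance at most one, whatever the value of $D$. Smoothing converts this bound into rapid decay of the Fourier transform. The decay survives composition with $h$, so $g$ has an RKHS norm bounded independently of $D$.

For $d=d_e$, no algorithm can improve the power of $t$, even one that knows $\mathcal T$.

**Proposition 9.** *Let $D=d_e$, $\Phi=\Delta=I$ and $B=1$. For every randomized algorithm and every $t\ge2$, there is an $f$ satisfying (S) for which $r_t\ge\exp(-Ct^{1/d_e}\log^2t)$ with probability at least $4/5$. The constant $C$ depends only on $d_e$.*

*Proof.* See Appendix E. ∎

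Finally, we return to the original embedding and kernels. The only change is that the prior variance is multiplied by $t+1$. Bull (2011) uses a similar factor to inflate the maximum likelihood estimate of the variance.

**Theorem 10.** *Let $f$ satisfy (S), let $d_e\le d\le D$, and take $\delta=0$ and $s_t=\sqrt{t+1}$. In each of the following cases, there is a $c>0$ such that*
$$r_t=O\big(\exp(-c\min\{t,\;t^{1/d}\log t\})\big).$$

1. *EI searches $\{y:Ay\in\mathcal X\}$ with the low-dimensional kernel and $\ell\le\ell_0/(2\sqrt d+\sqrt{2\log(1/\epsilon)})$. The bound holds with respect to $\operatorname{Im}A\cap\mathcal X$, with probability at least $1-\epsilon$.*
2. *Algorithm 1 uses the high-dimensional kernel and $\ell\le\ell_0$. The bound holds with respect to $p(A\mathcal Y)$, for every $A$. If $f$ has optimizer radius at most $\rho$ and (2) holds, then it holds with respect to $\mathcal X$ with probability at least $1-\epsilon$.*

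*Proof.* See Appendix F. ∎

The first case is the setting of Theorem 11 of Wang et al. (2016), extended to $d>d_e$. Its proof works for any compact $\mathcal X$ containing the origin. In the second case, Theorem 3 allows us to replace (2) by $\lceil\pi_0^{-1}\log(1/\epsilon)\rceil$ interleaved runs with any $d\ge d_e$. Unlike those of Theorem 8, the constants in Theorem 10 may depend on $D$, $A$ and $f$.

## 5. Conclusion

The ability of a projected Gaussian embedding to reach the optimum is governed by the effective dimension and the optimizer radius. When both are bounded, Bayesian optimization attains a nearly optimal rate over the whole box, uniformly in the ambient dimension.

Several questions remain. The constants in Theorem 8 deteriorate quickly with $d$ and $\rho$, and the logarithm in (2) may be removable. We have not proved Theorem 10 with a constant prior variance. Nor have we analyzed the low-dimensional squared exponential kernel in combination with the projection.

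## Appendix A. Proof of Theorem 3

We begin with some notation and two lemmas. Let $q(z)=z-p(z)$. In each coordinate, $q$ is odd, 1-Lipschitz and zero on $[-1,1]$. For an index set $S$, we obtain $z_S$ by zeroing the coordinates of $z$ outside $S$, and $A_S$ by zeroing the corresponding rows. In Appendices A–C, the letters $C$ and $c$ denote positive absolute constants.

We use the following bounds of Davidson and Szarek (2001, Theorem II.13). An $m\times n$ standard Gaussian matrix $G$ with $m\le n$ satisfies $\mathbb E\|G\|\le\sqrt n+\sqrt m$. Moreover, each of the events $\|G\|>\sqrt n+\sqrt m+s$ and $s_{\min}(G)<\sqrt n-\sqrt m-s$ has probability at most $e^{-s^2/2}$.

The first lemma shows that clipping has little effect in a fixed subspace, even when very many coordinates are clipped.

**Lemma 11.** *Let the rows $\gamma_i$ of $\Gamma$ be independent copies of a centered Gaussian vector $\gamma$, and put $\theta^2=\mathbb E[\|\gamma\|^2\mathbf 1\{\|\gamma\|>1/8\}]$. For $R\ge1$ and an orthogonal projector $\Pi$ of rank at most $m$,*
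$$\mathbb E\sup\big\{\|\Pi q(z+\Gamma w)\|:\ \|z\|_\infty\le\tfrac78,\ \|z\|\le R,\ \|w\|\le1\big\}\le44\,mR\theta .$$

*Proof.* By summing over an orthonormal basis of the range of $\Pi$, it suffices to show that $\mathbb E\sup|u^\top q(z+\Gamma w)|\le44R\theta$ for a unit vector $u$.

Let $\chi_i=\mathbf 1\{\|\gamma_i\|>1/8\}$ and $\pi=\mathbb E\chi_i\le64\theta^2$. For admissible $z$ and $w$,
$$q(z_i+\gamma_i^\top w)=q\big(\chi_i(z_i+\gamma_i^\top w)\big).$$
The function $s\mapsto\mathbb Eq(s+\gamma^\top w)$ is therefore $\pi$-Lipschitz on $[-7/8,7/8]$, and it vanishes at zero by symmetry. Hence $|\mathbb E\,u^\top q(z+\Gamma w)|\le\pi R$.

For the centered process, let $\varepsilon_i$ be independent random signs. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) states that
$$\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_i\psi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|$$
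for a bounded set $T$ and 1-Lipschitz maps $\psi_i$ with $\psi_i(0)=0$. We symmetrize, at the cost of another factor of two, and take $\psi_i(s)=u_iq(s/u_i)$ for $u_i\ne0$. The expected supremum of the centered process is then at most
$$4\,\mathbb E\sup\Big|\sum_i\varepsilon_iu_i\chi_i(z_i+\gamma_i^\top w)\Big|\le4R\,\mathbb E\Big(\sum_iu_i^2\chi_i\Big)^{1/2}+4\,\mathbb E\Big\|\sum_i\varepsilon_iu_i\chi_i\gamma_i\Big\|\le4R\sqrt\pi+4\theta .$$
The total is at most $5R\sqrt\pi+4\theta\le44R\theta$. ∎

The second lemma replaces $x^\star$ by an equivalent point that has room to move within a face of the box. The procedure of freezing coordinates resembles the walk of Lovett and Meka (2015).

**Lemma 12.** *There are a point $\bar x\in\mathcal X\cap(x^\star+\mathcal T^\perp)$ and a set $I\subseteq\{i:|\bar x_i|=1\}$ with the following properties. Let $J=I^c$, let $P$ be the orthogonal projector onto $E=\{v_J:v\in\mathcal T\}$, and let $\bar z=\bar x+\bar x_I$. Then:*

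1. *$\|\bar x\|\le3\rho$ and $\|\bar z\|\le5\rho$.*
2. *$\bar x+w\in\mathcal X$ whenever $w_I=0$, $Pw=0$ and $\|w\|\le1/4$.*
3. *Either $\|P\bar z\|\ge1/2$ or $P\bar z=\bar z$.*

*Proof.* For a current pair $(\bar x,I)$, consider the affine space
$$\mathcal F_I=\{x\in x^\star+\mathcal T^\perp:x_I=\bar x_I\}=\bar x+\{w:w_I=0,\ Pw=0\}.$$

*Freezing coordinates.* Start from $(x^\star,\emptyset)$. Suppose that the ball of radius $1/2$ around $\bar x$ in $\mathcal F_I$ is not contained in $\mathcal X$. Consider the hyperplanes $\{x_i=\pm1\}$ of $\mathcal F_I$, for coordinates $i$ that are not constant on $\mathcal F_I$. Choose one nearest to $\bar x$, project $\bar x$ onto it, and add $i$ to $I$.

The new point lies in $\mathcal X$, the step has length at most $1/2$, and $\dim\mathcal F_I$ drops by one. Each step is orthogonal to the new affine space, and hence to all later steps. After $j$ steps, we therefore have
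$$\sqrt j\le\|\bar x\|\le\rho+\sqrt j/2.$$
The procedure stops with $|I|\le4\rho^2$, $\|\bar x\|\le2\rho$ and property 2. The frozen coordinates impose linearly independent constraints on $\mathcal T^\perp$.

*Releasing coordinates.* Note that $P\bar z=P\bar x$. If $\|P\bar x\|\ge1/2$, we stop. Otherwise, the point $x^\circ=\bar x_I+P\bar x$ lies in $\mathcal F_I$ and satisfies $\|x_J^\circ\|<1/2$. If $I=\emptyset$, we replace $\bar x$ by $x^\circ$, and all three properties hold.

If $I\neq\emptyset$, choose $i\in I$. The space $\mathcal F_I$ is a hyperplane of $\mathcal F_{I\setminus\{i\}}$. Let $v$ be its unit normal in that space, oriented so that $\bar x_iv_i<0$. Every point $x$ in the ball of radius $1/4$ around $x^\circ+v/4$ in $\mathcal F_{I\setminus\{i\}}$ satisfies $\|x-x^\circ\|\le1/2$ and $\bar x_ix_i\le1$. This ball is therefore contained in $\mathcal X$.

Replace $(\bar x,I)$ by $(x^\circ+v/4,\,I\setminus\{i\})$ and repeat. Each replacement preserves property 2 and gives $\|\bar x\|\le2\rho+3/4$. The process ends because $I$ shrinks. Finally, $\|\bar z\|\le\|\bar x\|+\sqrt{|I|}\le5\rho$. ∎

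*Proof of Theorem 3.* We first show that a shifted Gaussian matrix succeeds with probability at least $1/2$. We then remove the shift by a change of measure.

*The shift.* Take $\bar x,I,J,E,P,\bar z$ from Lemma 12, and put $\bar v=P\bar z$. Define $L:E\to\mathbb R^D$ by
$$Lv=v+(\bar z-\bar v)\,\bar v^\top v/\|\bar v\|^2,$$
omitting the second term if $\bar z=\bar v$. The two terms are orthogonal, so properties 1 and 3 give
$$PLv=v,\qquad L\bar v=\bar z,\qquad\|L\|\le10\rho,\qquad\|L\|_F^2\le d+100\rho^2 .$$
Identify $E$ isometrically with a subspace of $\mathbb R^d$, and extend $L$ by zero on its orthogonal complement.

Let $n=d+\rho^2$, $a=1/(80\rho)$ and $\eta=c_0n^{-3/2}$, where $c_0\le1/80$ is a small absolute constant. Taking $C_0\ge c_0^{-2}$ ensures that $\delta\le\eta^2$. For now, suppose that
$$A=L/\eta+\Gamma,$$
where $\Gamma$ is standard Gaussian. We look for $y=\eta v$ with $v$ in the ball $\Omega=\{v\in E:\|v-\bar v\|\le a\}$. For these points, $Ay=Lv+\eta\Gamma v$ and $\|y\|\le4\rho\eta\le1$.

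*The error term.* Let $S=\{i:|\bar x_i|>1/2\}\supseteq I$ and $N=S^c$. Then $|S|\le36\rho^2$. Let $\Pi$ be the projector onto $\{v_N:v\in E\}$, and let $P_V$ be the projector onto $V=\mathbb R^S\oplus\operatorname{Im}\Pi$. Note that $E\subseteq V$.

Define a continuous function $\tilde z(v)$ by
$$\tilde z_i=\begin{cases}x_\delta(y)_i,&i\in N,\\ x_\delta(y)_i+\operatorname{sign}(a_i^\top y)\,\big(|a_i^\top y|-1-\delta\|a_i\|\big)_+,&i\in S.\end{cases}$$
Since $\|W\|\le1$, the added term is nonzero only when $x_\delta(y)_i=\operatorname{sign}(a_i^\top y)$. Thus $p(\tilde z)=x_\delta(y)$. Considering separately the cases in which the added term is zero and nonzero also gives $|\tilde z_i-a_i^\top y|\le2\delta\|a_i\|$ for $i\in S$.

Consider the error
$$\zeta(v)=P_V(\tilde z-Lv)=\eta P_V\Gamma v+(\tilde z-Ay)_S+\Pi(\tilde z-Ay)_N .$$
We bound the expected supremum over $\Omega$ of the norm of each term. The first two contribute at most
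$$4\rho\eta\big(\sqrt{\dim V}+\sqrt d\big)+2\delta\big(\|L\|_F/\eta+\sqrt{|S|d}\big)\le Cn\eta .$$

For the third term, put $v'=v+\delta W/\eta$. Since $\mathbb EW=0$,
$$(\tilde z-Ay)_N=-\mathbb E_W\,q(Lv'+\eta\Gamma v')_N .$$
We have $\|v'-\bar v\|\le2a$, so $\|v'\|\le4\rho$ and $\|Lv'-\bar z\|\le1/4$. It follows that $\|(Lv')_N\|_\infty\le3/4$ and $\|Lv'\|\le6\rho$. We apply Lemma 11 to the rows of $4\rho\eta\Gamma$ indexed by $N$. For these rows,
$$\theta^2\le8^6\,\mathbb E\|\gamma\|^8\le C(\rho^2\eta^2d)^4\le C(n\eta)^8.$$
The third term therefore contributes at most $Cd\rho(n\eta)^4$.

Altogether, $\mathbb E\sup_\Omega\|\zeta\|\le Cc_0n^{-1/2}$, which is at most $a/2$ for small $c_0$. By Markov's inequality, $\sup_\Omega\|\zeta\|\le a$ with probability at least $1/2$.

*An exact solution.* On this event, $v\mapsto\bar v-P\zeta(v)$ maps $\Omega$ continuously into itself. By Brouwer's theorem, it has a fixed point $v$. At that point,
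$$P\tilde z=v+P\zeta(v)=P\bar z.$$
The vector $w=P_V(\tilde z-\bar z)=\zeta(v)+P_VL(v-\bar v)$ thus satisfies $Pw_J=Pw=0$ and $\|w\|\le a+10\rho a<1/4$. Property 2 gives $\bar x+w_J\in\mathcal X$.

For $i\in S\cap J$, we obtain $\tilde z_i=\bar x_i+w_i\in[-1,1]$. For $i\in I$, we have $\tilde z_i=2\bar x_i+w_i$, and so $p(\tilde z_i)=\bar x_i$. Hence $x=x_\delta(y)$ satisfies $x_I=\bar x_I$ and $x_J=\tilde z_J$. Consequently $Px=P\bar x$, and $x\in\mathcal F_I\subseteq x^\star+\mathcal T^\perp$.

*Removing the shift.* The matrices for which the conclusion holds form a closed set $\mathcal E$. Under the standard Gaussian law $\mathbb P$, the density of the shifted law has second moment $\exp(\|L\|_F^2/\eta^2)$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb P(\mathcal E)\exp(\|L\|_F^2/\eta^2)\le\mathbb P(\mathcal E)\exp(Cn^4).\qquad∎$$

## Appendix B. Proof of Theorem 4

Like Cartis et al. (2023a), we solve a linear system on a subspace and use the independence of the rest of $A$. Here the subspace is larger than $\mathcal T$, and a fixed point argument corrects for the clipping.

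Let $S=\{i:|x_i^\star|>1/2\}$ and $N=S^c$, so that $|S|\le4\rho^2$. Let $\mathcal U$ be the span of $x_N^\star$ and $\{v_N:v\in\mathcal T\}$. Write $m\le d_e+1$ for its dimension, $U$ for an orthonormal basis, and $\Pi=UU^\top$. The space $V=\mathbb R^S\oplus\mathcal U$ contains both $\mathcal T$ and $x^\star$.

The map $A_V=P_VA:\mathbb R^d\to V$ is standard Gaussian, and $d\ge16\dim V$ by (2). Except with probability $e^{-d/32}$, it is onto and $\|A_V^+\|\le2/\sqrt d$. We condition on such an $A_V$.

For $v\in\mathcal U$ with $\|v\|\le1/8$, define
$$y(v)=A_V^+(x^\star+v)=Hw,\qquad H=2A_V^+[\,x^\star,\ U\,],\qquad w=\tfrac12(1,U^\top v).$$
Then $\|w\|\le1$ and $\|y(v)\|\le3\rho/\sqrt d$.

The matrix $(I-P_V)A$ is independent of $A_V$. We may therefore represent $(I-P_V)AH$ as $(I-\Pi)\Gamma$, where the rows of $\Gamma$ indexed by $N$ are independent copies of $\gamma\sim\mathcal N(0,H^\top H)$ and the other rows are zero. This gives
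$$(Ay(v))_S=x^\star_S,\qquad(Ay(v))_N=z+\Gamma w,\qquad z=x_N^\star+v-\Pi\Gamma w .$$

We have $\|H\|\le8\rho/\sqrt d$. By (2), we also have $\mathbb E\|\gamma\|^2\le16(\rho^2+m)/d\le1/256$. Gaussian concentration gives
$$\mathbb P(\|\gamma\|>1/8)\le\exp\big(-1/(512\|H\|^2)\big).$$
By the Cauchy–Schwarz inequality, the parameter of Lemma 11 then satisfies $\theta\le e^{-cd/\rho^2}$.

Put $R=\rho+1+2\sqrt{m/\epsilon}$. We exclude three further events.

- Some row of $\Pi\Gamma$ has norm above $1/8$. Row $i$ has the law of $\sqrt{\Pi_{ii}}\,\gamma$, and $\Pi_{ii}\le1$. This event thus has probability at most $\sum_i64\Pi_{ii}\theta^2=64m\theta^2$.
- The norm $\|\Pi\Gamma\|_F$ exceeds $2\sqrt{m/\epsilon}$. By Markov's inequality, this has probability at most $\epsilon/4$.
- The supremum in Lemma 11 exceeds $1/8$. This has probability at most $352\,mR\theta$.

For large $C_1$, these probabilities and $e^{-d/32}$ sum to at most $\epsilon$.

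Outside these events, $\|z\|_\infty\le3/4$ and $\|z\|\le R$ for every admissible $v$. Hence $v\mapsto\Pi q(Ay(v))$ maps the ball of radius $1/8$ in $\mathcal U$ continuously into itself. At a fixed point, $x=p(Ay(v))$ satisfies $x_S=x_S^\star$ and
$$\Pi x=\Pi Ay(v)-\Pi q(Ay(v))=(x_N^\star+v)-v=x_N^\star .$$
So $x-x^\star\in V^\perp\subseteq\mathcal T^\perp$. ∎

## Appendix C. Proof of Theorem 5

We may assume that $\rho_*>0$. Let $\rho_*u$, with $\|u\|=1$, be the point of the convex hull nearest to the origin. Every maximizer $x$ satisfies $u^\top x\ge\rho_*$. Success therefore implies that
$$F:=\sup_y\sum_iu_i\,p(a_i^\top y)\ge\rho_* .$$

The rows are symmetric, $p$ is odd, and $p(s)=\frac12\int_{-1}^1\operatorname{sign}(s-b)\,db$. With independent random signs $\varepsilon_i$, it follows that
$$\mathbb EF\le\mathbb E\sup_{y,b}\sum_i\varepsilon_iu_i\operatorname{sign}(a_i^\top y-b),$$
where we set $\operatorname{sign}(0)=1$.

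Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. For $0<s<1$, their $s$-covering number in $L^2$ of any probability measure is thus at most $(2/s)^{Cd}$ (Vershynin, 2018, Theorem 8.3.18). Given $A$, the process above is subgaussian for the $L^2$ metric of the measure with mass $u_i^2$ at $a_i$. Dudley's entropy integral gives
$$\mathbb EF\le C\int_0^1\sqrt{d\log(2/s)}\,ds\le C_2\sqrt d.$$

Changing row $i$ changes $F$ by at most $2|u_i|$. The bounded differences inequality gives $\mathbb P(F\ge\mathbb EF+s)\le e^{-s^2/2}$, and the claim follows. ∎

## Appendix D. Proof of Theorem 8

We need a bound for EI that allows growing scales. The comparison between EI and the true improvement below follows Bull (2011). For a fixed prior and an objective in its RKHS, sharp rates are due to Vazquez and Petit (2026), and we claim no novelty for that case.

**Lemma 13.** *Let $k(y,y')=\langle\phi(y),\phi(y')\rangle$ for unit vectors $\phi(y)$ in a real or complex Hilbert space. Suppose that all $\phi(y)$, $y\in\mathcal Y$, lie within distance $\theta$ of a subspace of dimension at most $N$. Suppose also that $|g-\mu_i|\le\beta s_i\sigma_i$ on $\mathcal Y$ for every $i$, and put $\kappa=\mathbb P(Z\ge\beta)$. For $t\ge4N$, the regret of EI with respect to $\mathcal Y$ satisfies*
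$$r_t\le r_1e^{-\kappa t/2}+\kappa^{-1}(\beta+1)s_t\sqrt{2\theta}.$$

*Proof.* At a maximizer of $g$, the event $Z\ge\beta$ contributes at least $\kappa r_i$ to $u_i$. At the selected point,
$$u_i(y_{i+1})\le r_i-r_{i+1}+(\beta+1)s_i\sigma_i(y_{i+1}).$$
Since $y_{i+1}$ maximizes $u_i$, we obtain
$$r_{i+1}\le(1-\kappa)r_i+(\beta+1)s_i\sigma_i(y_{i+1}).\tag{3}$$

We claim that fewer than $2N$ steps have $\sigma_i^2(y_{i+1})>2\theta$. Otherwise, let $K$ be the kernel matrix of $2N$ such query points. Its determinant is a product of successive conditional variances. Conditioning on fewer points can only increase a variance, so $\det K>(2\theta)^{2N}$.

On the other hand, $K=K_1+K_2$ with both terms positive semidefinite, $\operatorname{rank}K_1\le N$ and $\operatorname{tr}K_2\le2N\theta^2$. The $N$ smallest eigenvalues of $K$ thus sum to at most $2N\theta^2$, and the others sum to at most $2N$. The inequality of arithmetic and geometric means gives $\det K\le(2\theta^2)^N2^N=(2\theta)^{2N}$, a contradiction.

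Put $b=\kappa^{-1}(\beta+1)s_t\sqrt{2\theta}$. The quantity $(r_i-b)_+$ never increases. By (3) and the claim, it contracts by a factor $1-\kappa$ on at least $t-2N\ge t/2$ of the steps $i<t$. ∎

*Proof of Theorem 8.* The proof has two parts. We first bound the norm of $g$ in the RKHS $\mathcal H$ of $k_\omega$, and then apply Lemma 13. Constants may depend on the parameters listed in the theorem.

*The norm of the objective.* With $\hat v(\xi)=\int e^{-i\xi^\top y}v(y)\,dy$, the norm $\|v\|_{\mathcal H}^2$ is a constant multiple of $\int|\hat v|^2e^{2\omega(\|\xi\|)}d\xi$. We also use the Beurling algebra norm
$$\|v\|_{\mathcal A}=(2\pi)^{-d}\int|\hat v|\,e^{\omega(\|\xi\|)}d\xi .$$
The function $\omega$ is increasing and $\omega(s)/s$ is decreasing, so $\xi\mapsto\omega(\|\xi\|)$ is subadditive. Young's convolution inequality gives
$$\|vv'\|_{\mathcal H}\le\|v\|_{\mathcal A}\|v'\|_{\mathcal H}.\tag{4}$$

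The variable $W$ follows a construction of Ingham (1934). By the divergence theorem, $|\mathbb Ee^{i\xi^\top W_j}|\le\min\{1,d/\|\xi\|\}$. Therefore
$$|\mathbb Ee^{i\xi^\top W}|\le\exp\big(-\#\{j:c_j\|\xi\|\ge ed\}\big)\le C\exp\big(-c\|\xi\|/\log^{3/2}(e+\|\xi\|)\big).$$
This decay dominates $e^{\omega(\|\xi\|)}$, even after $\xi$ is scaled by $\delta$. Writing $\mathcal Sv(y)=\mathbb E\,v(y+\delta W)$, we conclude that
$$\|\mathcal Sv\|_{\mathcal A}+\|\mathcal Sv\|_{\mathcal H}\le C\|v\|_{L^1}.\tag{5}$$

Let $\chi$ be the indicator of the centered ball of radius $d+1$, which contains $y+\delta W$ for all $y\in\mathcal Y$. For $j\le d_e$, define
$$G_j(y)=\chi(y)\sum_{i=1}^D\Phi_{ij}\,p(a_i^\top y).$$
The summands are independent and centered, and $\sum_i\Phi_{ij}^2=1$. Hence $\mathbb EG_j(y)^2\le\chi(y)$, and $\mathbb E\|G_j\|_{L^1}\le\|\chi\|_{L^1}$ for every $D$.

By (5) and Markov's inequality, there is a constant $\Lambda$ such that, with probability at least $1-\epsilon/2$, we have $\|\mathcal SG_j\|_{\mathcal A}\le\Lambda$ for all $j$ and all $M$ runs. On $\mathcal Y$, we have $(\mathcal SG_1,\dots,\mathcal SG_{d_e})=\Phi^\top x_\delta$.

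By (S), we can write $h(z)=\mathbb E[\psi(\xi)e^{i\xi^\top z}]$, where $\xi\sim\mathcal N(0,\Delta^{-1})$ and $\mathbb E|\psi(\xi)|^2\le B^2$. Thus $h$ is entire, and its Taylor coefficients satisfy
$$\sum_\alpha|h_\alpha|\Lambda^{|\alpha|}\le\mathbb E\big[|\psi(\xi)|e^{\Lambda\|\xi\|_1}\big]\le B\,2^{d_e/2}e^{d_e\Lambda^2/\ell_0^2}.$$
The last step uses the Cauchy–Schwarz inequality and $e^{2\Lambda\|\xi\|_1}\le\sum_{\varepsilon\in\{\pm1\}^{d_e}}e^{2\Lambda\varepsilon^\top\xi}$.

By (4), the series
$$\tilde g=\sum_\alpha h_\alpha\,(\mathcal S\chi)\prod_j(\mathcal SG_j)^{\alpha_j}$$
converges in $\mathcal H$, with norm at most $\beta:=B\,2^{d/2}e^{d\Lambda^2/\ell_0^2}\|\mathcal S\chi\|_{\mathcal H}$. Since $\mathcal S\chi=1$ on $\mathcal Y$, we have $\tilde g=g$ there. By (1), $|g-\mu_i|\le\beta\sigma_i$ for all $i$.

*The rate.* Take $\phi(y)=e^{i\xi^\top y}\in L^2(\nu)$. For an integer $n\ge1$, put $\Xi=n/(e^2d)$. The functions $\xi^\alpha\mathbf 1\{\|\xi\|\le\Xi\}$ with $|\alpha|<n$ span a space of dimension at most $n^d$.

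For $y\in\mathcal Y$ and $\|\xi\|\le\Xi$, the Taylor remainder of order $n$ of $e^{i\xi^\top y}$ is at most $(\Xi d)^n/n!\le e^{-n}$. We can therefore take
$$\theta^2=e^{-2n}+\nu(\|\xi\|>\Xi)\le e^{-2n}+Ce^{-\omega(\Xi)}\le C\exp\big(-cn/\log^2(e+n)\big).$$

By Theorem 3, with probability at least $1-\epsilon/2$ some run has $\max_{\mathcal Y}g=\max_{\mathcal X}f$. This run receives at least $t'=\lfloor t/M\rfloor$ evaluations. For $t'\ge4$, we apply Lemma 13 to it with $n=\lfloor(t'/4)^{1/d}\rfloor$, $N=n^d$ and $r_1\le2B$. This gives the stated bound. The remaining values of $t$ are covered by $r_t\le2B$, after enlarging $C$. ∎

## Appendix E. Proof of Proposition 9

We hide a peak in a random function. The random function plays the role that observation noise has in the lower bound of Scarlett, Bogunovic, and Cevher (2017). Constants depend only on $d_e$.

The $n$ Hermite–Fejér basis polynomials at the Chebyshev nodes have degree below $2n$. They are nonnegative on $[-1,1]$, they sum to one, and each equals one at its own node. Let $b_1,\dots,b_N$, with $N=n^{d_e}$, be their tensor products. For $v\in\mathbb R^N$, define
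$$f_v(x)=\tau e^{-\|x\|^2/2}\sum_jv_jb_j(x).$$
The polynomial factor is bounded by $\|v\|_\infty$ on the box, so its monomial coefficients are at most $e^{Cn}\|v\|_\infty$ in absolute value. The functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ are orthonormal in the RKHS. For $n\ge2$, the norm of $f_v$ is therefore at most $\tau\|v\|_\infty e^{C'n\log n}$.

Let $v=\gamma+\lambda e_j$, where $\gamma\sim\mathcal N(0,I_N)$ and $j$ is independent and uniform. Put $a=e^{-d_e/2}$. Choose $\lambda=C\sqrt{\log N}$ so that $\|\gamma\|_\infty\le a\lambda/8$ with probability at least $9/10$, and set $\tau=e^{-C'n\log n}/(2\lambda)$.

On this event, $f_v$ has norm at most one and maximum at least $7\tau a\lambda/8$. Wherever $b_j\le a/2$, its value is at most $5\tau a\lambda/8$. The regret is thus at least $\tau a\lambda/4$ unless some query *hits* $j$, by which we mean that $b_j>a/2$ at that query.

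Fix the algorithm's internal randomness. Let $\mathbb Q_0$ and $\mathbb Q_j$ be the laws of the observations for $v=\gamma$ and $v=\gamma+\lambda e_j$. By Gram–Schmidt orthogonalization, query $i$ reveals $w_i^\top v$, where $w_i$ is determined by the past and the nonzero $w_i$ are orthonormal. The chain rule gives
$$\frac1N\sum_j\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)=\frac{\lambda^2}{2N}\,\mathbb E_0\sum_{i\le t}\|w_i\|^2\le\frac{\lambda^2t}{2N}.$$

Any $t$ queries hit at most $2t/a$ indices. By Pinsker's inequality, the true index is hit with probability at most
$$\frac{2t}{aN}+\sqrt{\frac{\lambda^2t}{4N}}.$$
This is at most $1/10$ for $n=\lceil C(t\log t)^{1/d_e}\rceil$ with $C$ large.

With probability at least $4/5$, the function $f_v$ therefore satisfies (S) and the regret is at least $(a/8)e^{-C'n\log n}$. Since $n\log n\le Ct^{1/d_e}\log^2t$, averaging over $v$ yields the required function. ∎

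## Appendix F. Proof of Theorem 10

In the first case, we apply Lemma 7 to the points $y_i$ with $Q=\Phi^\top A$. This matrix is standard Gaussian. It has rank $d_e$ almost surely, and $\ell\|Q\|\le\ell_0$ with probability at least $1-\epsilon$. The search set is compact because $A$ almost surely has rank $d$. In the second case, we apply Lemma 7 to the points $p(Ay_i)$ with $Q=\Phi^\top$.

In both cases, (1) and Lemma 7 with $m=t+1$ give
$$|g-\mu_t|\le B'\sqrt{t+1}\,\sigma_t=B's_t\sigma_t .$$

It remains to approximate the feature vectors. The points at which $k_\ell$ is evaluated form a set of finite diameter $R$, contained in $J$ affine spaces of dimension at most $d$. In the first case, $J=1$. In the second, $J\le3^D$, because $y\mapsto p(Ay)$ is affine once we fix which coordinates are clipped to $+1$ and which to $-1$.

On each affine space, take one of these points as the origin, and let $v$ denote orthonormal coordinates divided by $\ell$. Up to an isometry, the feature vectors have coordinates $e^{-\|v\|^2/2}v^\alpha/\sqrt{\alpha!}$. Keeping those with $|\alpha|<n$ leaves a squared error of
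$$e^{-\|v\|^2}\sum_{j\ge n}\frac{\|v\|^{2j}}{j!}\le\frac{(R/\ell)^{2n}}{n!}.$$

Lemma 13 therefore applies with $N=Jn^d$ and $\theta=(R/\ell)^n/\sqrt{n!}$. For $n=\lfloor(t/(4J))^{1/d}\rfloor$, its first term is $O(e^{-\kappa t/2})$ and its second is $O(\exp(-ct^{1/d}\log t))$.

Finally, under (2), Theorem 4 shows that $p(A\mathcal Y)$ contains a maximizer of $f$ over $\mathcal X$ with probability at least $1-\epsilon$. ∎
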